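# Algorithmic Collusion with a Slow Rival: Monopoly Prices via Noisy Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A seller prices with the UCB bandit algorithm and ignores its rival, who copies the seller's price after a fixed delay. We ask which prices result. We assume finitely many prices with distinct profits when matched, and i.i.d. mean-zero profit shocks with finite variance and bounded density. The seller almost surely settles on one price. Every price but the joint-monopoly price has an explicit noise threshold, which does not depend on the delay. If the largest possible shock exceeds the threshold, the seller almost surely does not settle at that price. If it is below the threshold, the seller settles there with probability arbitrarily close to one from suitable initial data. Under linear demand, the lowest sustainable price rises linearly with the largest shock, up to rounding, until it reaches the monopoly price. Gaussian shocks of any positive variance yield the monopoly price at every delay. More generally, with such shocks unmodified UCB almost surely finds the best constant price whenever expected profit is a fixed function of finitely many recent prices.

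## 1. Introduction

Two kinds of software set prices in online markets. Learning algorithms experiment to find a profitable price, often without modeling competitors. Repricers follow a rule, such as matching a rival's listing (Chen et al., 2016). When the two meet, the learner's experiments move a price that it does not track.

Hansen, Misra and Pai (2021), henceforth HMP, study sellers who use the Upper Confidence Bound (UCB) algorithm. They prove that two identical such sellers collude when there are two prices and no noise, and their simulations show that noise restores competition. As a diagnostic, they also simulate one UCB seller against a rival who matches its price *in real time*. The monopoly price results, because every experiment is then an experiment on both prices.

In this paper we ask what happens if the rival is late. A one-period experiment is then never matched while it runs. It measures the profit from a unilateral deviation, which suggests that any delay should lead back to competitive prices.

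We show that, for the index in HMP's theorem and the shocks described above, the delay has no effect on the condition that determines which prices can last. UCB keeps an experiment running while it does well. A profitable price cut therefore continues until the rival matches it and it stops paying. An unprofitable price increase is withdrawn at once, unless favorable shocks keep it alive until the rival follows. Noise thus removes low prices from the possible outcomes, the opposite of its role in HMP's simulations. We give the exact noise level at which each price is removed.

Several papers have extended HMP's analysis of simultaneous experiments. Douglas et al. (2026) treat symmetric deterministic bandit algorithms. Durmann et al. (2026) prove convergence to competitive prices for mean-based algorithms. Light and Wang (2026) derive conjectural variations from correlated experimental designs, and discuss related work on price imitation. On reactive rivals, Brown and MacKay (2023) and Arunachaleswaran et al. (2025) obtain high prices when a firm optimizes against the other's algorithm. Wang et al. (2023) report high prices when reinforcement learners face simple rules. Our seller neither observes the rival nor plans ahead. The range of outcomes that we find resembles the kinked demand curve of Sweezy (1939), and its repeated-game version in Lu and Wright (2010). The persistence of a pessimistic estimate of an abandoned option is the "hot stove" effect of Denrell and March (2001).

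In online learning, the closest problem is policy regret against an opponent with bounded memory. The algorithms of Arora et al. (2012) and Malik et al. (2022) repeat actions by design, and Arora et al. ask whether such batching is necessary. We show that, with Gaussian noise, UCB does its own batching. Our guarantee is almost sure and concerns a time-invariant opponent, whereas theirs is an expected bound that allows a time-varying one. Two ideas in our proofs have precedents. The monotone quantity in Lemma 1 is related to the prevailing charge of Weber (1992). Boone (2023) shows, for ordinary bandits, that good draws prolong UCB's experiments, and Lemma 7 is a calculation of that kind.

Section 2 gives the model, and Section 3 the results for linear demand. Section 4 states the general theorems and explains the mechanism. Section 5 returns to HMP's two-price market, and Section 6 concludes. Proofs are in the appendix.

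## 2. Delayed Matching Setup

A firm chooses a price $p_t$ from a set of $K\ge2$ prices and observes the profit

$$X_t=u(p_t,p_{t-1},\dots,p_{t-D})+\varepsilon_t ,$$

where $D\ge1$ and the function $u$ are fixed and unknown to it.

The leading case is a **pure delay**, in which expected profit depends only on $p_t$ and $p_{t-D}$. We then write it as $u(p_t,p_{t-D})$. Let $\pi(p,q)$ be the firm's expected profit when the rival charges $q$. A rival who matches after $D$ periods gives $u=\pi$. A rival who applies any other fixed rule $\psi$ with that delay gives $u(y,x)=\pi(y,\psi(x))$.

Let $\mu(x)=u(x,\dots,x)$ be the profit from holding price $x$. We maintain two assumptions throughout.

- **(A1)** The values $\mu(x)$ are distinct.
- **(A2)** The shocks are i.i.d., with mean zero, finite variance and a density bounded by $f$.

Write $x^M$ for the maximizer of $\mu$. In a symmetric market with a matching rival, it is the common price that maximizes joint profit, which we call the joint-monopoly price. Let $w\in(0,\infty]$ be the upper end of the support of the shocks. HMP's shocks are uniform on $[-w,w]$, and Gaussian shocks have $w=\infty$.

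The firm uses the index of Auer et al. (2002). Let $n_y(t)$ be the number of periods before $t$ in which it charged $y$, and $m_y(t)$ its average profit in those periods. It charges a price that maximizes

$$I_y(t)=m_y(t)+\sqrt{\frac{2\ln t}{n_y(t)}},$$

breaking ties at random. This is the algorithm in HMP's theorem. We do not analyze the tuned version with price elimination used in their main simulations.

We allow the algorithm to start in a period $t_0$ from any **initial record**. This is a list of earlier prices and profits in which every price has been tried, together with the $D$ prices preceding period 1. The **ordinary start**, in which the algorithm first tries each price once, is covered by conditioning on the first $K$ periods.

The firm **settles at** $x$ if the fraction of periods in which it charges $x$ tends to one. A price is **transient** if, from every initial record, the firm settles there with probability zero. It is **sustainable** if suitable initial records make this probability arbitrarily close to one.

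## 3. Results under Linear Demand

### 3.1. *Market settings*

Following HMP, let $\pi(p,q)=p(\alpha-\beta p+\gamma q)$, with $\alpha>0$ and $\beta>\gamma>0$. The static Nash price is $p^N=\alpha/(2\beta-\gamma)$. Prices lie on an evenly spaced nonnegative grid with tick $h$, and the rival matches after $D$ periods.

### 3.2. *Main results*

**Proposition 1.** *Assume (A1) and (A2), and let*

$$\underline p=p^N+\frac{2w/h-\beta h}{2\beta-\gamma}.$$

*For every delay $D$, the firm almost surely settles at some price. The price $x^M$ is sustainable, and higher prices are transient. A price $x<x^M$ is sustainable if $x>\underline p$ and transient if $x<\underline p$.*

The proof is in appendix section A.3.

Noise therefore acts as a price floor. Take HMP's values $\alpha=0.48$, $\beta=0.9$, $\gamma=0.6$ and $h=0.01$, so that the Nash price is $0.40$ and the monopoly price is $0.80$. We use the grid from $0.10$ to $0.80$, because their full grid has exact ties in $\mu$ on either side of $0.80$.

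| Largest shock $w$ | Sustainable prices, at every delay |
|---|---|
| $0.0001$ | $0.41$ to $0.80$ |
| $0.001$ | $0.56$ to $0.80$ |
| $0.002$ | $0.73$ to $0.80$ |
| above $0.002385$, or Gaussian | $0.80$ only |

HMP's noise levels range from $w=0.1$ to $w=10$, so all of them fall in the last row. A finer grid works in the same direction as more noise, because it makes an unmatched one-tick increase cheaper.

## 4. Theoretical Foundations

Proposition 1 follows from two theorems that need no assumptions on the shape of demand. The first allows any dependence on the last $D$ prices. Let $B=\max u-\min u$.

**Theorem 1.** *Assume (A1) and (A2). From any initial record, with probability one:*

1. *the firm settles at some price, and charges other prices in only $O(\ln t)$ of the first $t$ periods;*
2. *if $w>B$, and in particular if shocks are Gaussian, it settles at $x^M$.*

The proof is in appendix section A.1.

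Under part 2, the sum of the firm's expected per-period profits almost surely differs from $t\mu(x^M)$ by $O(\ln t)$. This covers several rivals with different delays, rivals who follow a moving average, and consumers who remember the last few prices. Against a rival who best responds with a delay, the firm ends up at its Stackelberg price.

For a pure delay we obtain exact thresholds. For $x\ne x^M$, define

$$w^*(x)=\tfrac12\min\{\,u(x,x)-u(y,x)\;:\;\mu(y)>\mu(x)\,\}.$$

This is half the smallest per-period loss from moving to a better price before the rival has reacted.

**Theorem 2.** *Assume (A1), (A2) and a pure delay of any length. Then $x^M$ is sustainable, and a price $x\neq x^M$ is*

1. *transient if $w>w^*(x)$;*
2. *sustainable if $w<w^*(x)$.*

The proof is in appendix section A.2. We do not decide the boundary case $w=w^*(x)$.

The intuition for convergence is as follows. UCB leaves a price only when its index falls below the runner-up, and with noise it typically falls below by a margin. Only the slow growth of $\ln t$ offsets these losses. A price therefore cannot be dropped and resumed very often while keeping its index. Heavily used prices must be used in long runs, during which the rival catches up, so their estimated profits are close to $\mu$.

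For the threshold, suppose the firm has settled at $x$ and tests a better price $y$. Its estimate for $y$ is about $u(y,x)$, and the exploration bonus makes up the distance to $\mu(x)$. Each new observation shrinks the bonus. To keep the test running, profits must exceed the midpoint of $u(y,x)$ and $\mu(x)$. If shocks can achieve this once, they can achieve it $D$ times in a row. Since UCB never stops testing, they eventually do, and then the rival follows.

## 5. The Two-Price Market

Sustainability refers to a suitably chosen initial record. In HMP's two-price market, the effect of noise appears from the ordinary start as well. Write $\pi_{xy}$ for the profit from charging $p_x$ against $p_y$, and assume $\pi_{LH}>\pi_{HH}>\pi_{LL}>\pi_{HL}$.

**Proposition 2.** *Suppose the rival starts at $p_L$ and matches with a one-period delay, and shocks are uniform on $[-w,w]$. From the ordinary start, with probability one:*

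1. *if $0<w\le(\pi_{LL}-\pi_{HL})/40$, the firms never charge $p_H$ together, and the firm settles at $p_L$;*
2. *if $w>(\pi_{LL}-\pi_{HL})/2$, the firm settles at $p_H$.*

The proof is in appendix section A.3. The constant 40 is not optimized.

Here precise experiments lead to competition and imprecise ones to monopoly. This does not contradict HMP, whose rival is a second learner. It shows that the direction in which noise moves prices depends on the rival's software.

## 6. Conclusion

For a UCB seller with Gaussian shocks, a matching rival need not be fast to produce the joint-monopoly price in the long run. With bounded shocks, the sustainable prices are determined by an explicit threshold in which the delay does not appear. In this model, a mandatory waiting period for repricers leaves those thresholds unchanged, and added noise eliminates competitive outcomes.

Our results are asymptotic. Experiments become rare, so the wait for a successful price increase may be very long, and a delay may well matter over a practical horizon. Bounding that wait is an open problem. So is finding the distribution over sustainable prices from the ordinary start.

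## Appendix A

### A.1. *Proof of Theorem 1*

**Notation.** Put $a_t=\sqrt{2\ln t}$, $b_y(t)=a_t/\sqrt{n_y(t)}$ and $g_t=a_{t+1}-a_t$. The sequence $g_t$ is decreasing, with $0<g_t\le1/(ta_t)$. Also $a_{Rt}-a_t\to0$ for fixed $R$.

A *spell* is a maximal run of periods with the same price. Let $\bar u_y(t)$ be the average of $u(p_r,\dots,p_{r-D})$ over periods $r<t$ with $p_r=y$. After the first $D$ periods of a spell of $y$, expected profit is $\mu(y)$. Hence

$$|\bar u_y(t)-\mu(y)|\le \frac{BD}{n_y(t)}\,\#\{\text{spells of }y\text{ begun before }t\}.\tag{1}$$

Let $\Delta\le B$ be the smallest gap between two values of $\mu$, and fix

$$\eta=\frac\Delta4,\quad \lambda=\frac{\eta}{4BD},\quad \theta=\frac{\lambda}{4f},\quad \kappa=\min\Big\{\frac\Delta{20},\frac{\theta\lambda^{3/2}}8\Big\},\quad \zeta=\frac{\kappa}{4BD},\quad \rho=\frac{\lambda\zeta}{4K}.$$

For $t\ge t_0$, let $\Lambda_t=\max_{z\ne p_t}I_z(t)$ be the second-highest index, and let $V_y(t)=\min\{I_y(t),\Lambda_t\}$. For $y=p_t$, define

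$$J_t=m_y(t+1)+\frac{a_t}{\sqrt{n_y(t+1)}},\qquad O_t=\max\{\Lambda_t-J_t,0\}.$$

Thus $J_t$ is the updated index before the clock advances, and $O_t$ is the margin by which it falls below the runner-up.

**Lemma 1.** *For $t\ge t_0$, we have $\Lambda_{t+1}\le\Lambda_t+g_t$ and*

$$V_y(t+1)\le\begin{cases}V_y(t)-O_t+g_t&\text{if }p_t=y,\\ V_y(t)+g_t/\sqrt{n_y(t)}&\text{otherwise.}\end{cases}$$

*Proof.* The index of an uncharged price $z$ rises by $g_t/\sqrt{n_z(t)}\le g_t$. So $K-1$ of the new indices are at most $\Lambda_t+g_t$, which gives the first claim. If $p_t=y$, then $V_y(t)=\Lambda_t$ and $V_y(t+1)\le\min\{J_t,\Lambda_t\}+g_t$. Otherwise $V_y(t)=I_y(t)$, while $V_y(t+1)\le I_y(t+1)$. ∎

**Regular paths.** Let $y=p_t$ and $n=n_y(t+1)\le t$. Call period $t\ge t_0$ *narrow* if

$$\Lambda_t-\theta/n\le J_t\le\Lambda_t+g_t.$$

If $p_{t+1}\neq p_t$, then $J_t\le I_y(t+1)\le\Lambda_t+g_t$. So the last period of a spell either is narrow or has $O_t>\theta/n$.

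A path is *$N$-regular* if, whenever $t\ge t_0$ and $n_y(t)\ge N$:

- $|m_y(t)-\bar u_y(t)|\le\kappa$; and
- at most $\lambda n_y(t)$ of the earlier periods with price $y$ are narrow.

We need two facts. Almost every path is $N$-regular for some $N$. Moreover, there is an $N_0$ such that, from every record with zero shocks, the path is $N_0$-regular with probability at least $1/2$.

For the first requirement, the shocks at successive charges of $y$ from $t_0$ on form an initial segment of an i.i.d. sequence. By the strong law, its partial sums $S_k$ satisfy $\sup_k|S_k|/\max\{k,N\}\to0$ almost surely as $N\to\infty$. The law of this supremum does not depend on the record. The record's own shocks add a fixed constant to the sums.

For the second, given the past and $p_t$, $J_t$ is a constant plus $\varepsilon_t/n$. So period $t$ is narrow with conditional probability at most $f(\theta+ng_t)\le\lambda/4+f/a_t$. This is at most $\lambda/2$ once $t$ exceeds a constant $t_1$. For $n\ge4t_1/\lambda$, the Azuma–Hoeffding inequality bounds by $e^{-\lambda^2n/32}$ the probability of more than $\lambda n$ narrow periods among the first $n$ charges of $y$. This bound is summable and does not depend on the record. Both facts follow.

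Lemmas 2–4 are deterministic statements about an $N$-regular path. In Lemmas 2 and 3, "large" means above a bound that depends only on $N$ and the model, and not on the record.

**Lemma 2.** *Let $t_0\le s\le t$, $p_s=p_t=y$, $n=n_y(t)$ and $n_y(s)=\lceil\lambda n\rceil$. If $n$ is large, $\Lambda_s-\Lambda_t\le6\kappa$ and $b_y(t)\le\kappa$, then $|\bar u_y(t)-\mu(y)|\le\eta$.*

*Proof.* We have $V_y(s)=\Lambda_s$ and $V_y(t)=\Lambda_t$. Since $s>\lambda n$, we also have $ng_s\le1/(\lambda a_s)\le\kappa$ for large $n$. Summing Lemma 1 gives

$$\sum_{s\le r<t,\;p_r=y}O_r\le6\kappa+ng_s+\frac{a_t}{\sqrt{\lambda n}}\le\frac{8\kappa}{\sqrt\lambda}\le\theta\lambda .$$

So at most $\lambda n$ spells of $y$ end in a period of $[s,t)$ that is not narrow. At most $\lambda n$ end in a narrow one, at most $\lceil\lambda n\rceil$ end before $s$, and one contains $t$. The total is at most $4\lambda n$. Now apply (1). ∎

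Let $h_x(t)=t-1-n_x(t)$ count the earlier periods with a price other than $x$. Call $T\ge t_0$ a *foothold for $x$* if $p_T=x$ and $h_x(T)\le\rho T$.

**Lemma 3.** *Let $T$ be a large foothold for $x$, and put $\phi(t)=\max\{\rho T/\lambda,\;2\kappa^{-2}\ln t\}$. Then either*

*(a) $n_y(t)\le\phi(t)+1$ for all $y\ne x$ and $t\ge T$; or*

*(b) there is a later foothold for some $y$ with $\mu(y)>\mu(x)$.*

*Proof.* If (a) fails, there is a first period $t\ge T$ in which some $y\ne x$ is charged with $n:=n_y(t)\ge\phi(t)$.

For $r\in[T,t]$ we have $h_x(r)\le K(\phi(r)+1)\le\zeta r$. Thus $n_x(r)\ge r/2$, and $x$ has had at most $\zeta r+1$ spells. By (1), $|\bar u_x(r)-\mu(x)|\le\kappa$. Regularity and $b_x(r)\le\kappa$ give

$$\mu(x)-2\kappa\le I_x(r)\le\mu(x)+3\kappa .$$

The last period $r'\le r$ with price $x$ satisfies $r'\ge\max\{T,r/2\}$. By Lemma 1,

$$\Lambda_r\le I_x(r')+a_r-a_{r/2}\le\mu(x)+4\kappa\qquad(T\le r\le t).\tag{2}$$

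Also $\Lambda_t\ge I_x(t)\ge\mu(x)-2\kappa$.

Since $\lambda n\ge\rho T\ge n_y(T)$, the period $s$ of Lemma 2 lies in $[T,t]$. So $\Lambda_s-\Lambda_t\le6\kappa$. Since $n\ge\phi(t)$, $n$ is large and $b_y(t)\le\kappa$. Lemma 2 gives $|\bar u_y(t)-\mu(y)|\le\eta$, and therefore

$$\mu(x)-2\kappa\le I_y(t)\le\mu(y)+\eta+2\kappa.$$

As $\eta+4\kappa<\Delta$, this forces $\mu(y)\ge\mu(x)+\Delta$.

Put $T'=\lceil t/\rho\rceil$. Suppose $y$ is charged in periods $t,\dots,r-1$, where $r\le T'$. All but at most $D$ of these periods have expected profit $\mu(y)$, so

$$I_y(r)\ge\mu(y)-\eta-BD/n-\kappa>\mu(x)+\Delta/2.$$

By (2), every other index is at most $\Lambda_t+a_{T'}-a_t\le\mu(x)+5\kappa$. So $y$ is charged in period $r$, and by induction through $T'$. Then $h_y(T')\le t\le\rho T'$, which is (b). ∎

**Lemma 4.** *There are arbitrarily late footholds.*

*Proof.* Fix an integer $Q\ge(1+K+K/\lambda)/\rho$, and consider the windows $[T,Q^2T]$ with $T=Q^{2j}$. By Lemma 1, $\Lambda_t-a_t$ is nonincreasing. By regularity $\Lambda_t$ is bounded below, so the total fall of $\Lambda_t-a_t$ up to window $j$ is $O(\sqrt j)$. It therefore falls by less than $\kappa/2$ over infinitely many windows. Since $a_{Q^2T}-a_T\to0$, there are arbitrarily late windows on which $\Lambda$ varies by less than $\kappa$. Fix a late one.

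Suppose a spell of $y$ ends at $t\in[T,Q^2T)$ with $n_y(t)\ge T/\lambda$. Lemma 2 applies, because its period $s$ exceeds $T$ and $b_y(t)\le a_{Q^2T}\sqrt{\lambda/T}\le\kappa$. One more observation moves $\bar u_y$ by at most $B/n_y(t)\le\kappa$. Hence

$$\Lambda_t\le I_y(t)\le\mu(y)+\eta+2\kappa,\qquad \Lambda_{t+1}\ge I_y(t+1)\ge\mu(y)-\eta-2\kappa .$$

So $|\Lambda_T-\mu(y)|\le\eta+3\kappa<\Delta/2$. At most one price satisfies this. Call it $x$, choosing $x$ arbitrarily if there is none.

It follows that $n_z(t)\le T/\lambda+1$ whenever $z\ne x$, $t$ is in the window and $p_t\ne z$. There are two cases.

*Case 1: $x$ is charged at some $t\in[QT,Q^2T]$.* Then $h_x(t)\le K(T/\lambda+1)\le\rho t$, so $t$ is a foothold.

*Case 2: it is not.* Then $z=p_{Q^2T}$ has $h_z(Q^2T)\le QT+K(T/\lambda+1)\le\rho Q^2T$, so $Q^2T$ is a foothold. ∎

*Proof of part 1.* Take a large foothold and apply Lemma 3 repeatedly. Alternative (b) can occur at most $K-1$ times, so (a) eventually holds. ∎

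Let $G_x$ be the event that the firm settles at $x$. Almost surely on $G_x$, the following hold.

- $h_x(t)=O(\ln t)$, by part 1.
- $I_x(t)\to\mu(x)$, by (1) and the strong law.
- $\limsup\Lambda_t\le\mu(x)$, by Lemma 1 applied from the last period with price $x$.
- Every $y\ne x$ has infinitely many spells. Otherwise its index would tend to infinity, and $x$ would stop being charged.

We also use a standard *recurrence principle*. Let $C_t$ be an event known when $p_t$ is chosen. Suppose that on $C_t$ an event $H_t$ has conditional probability at least $c>0$. Then, almost surely, if $C_t$ occurs infinitely often, so does $H_t$. This follows from Lévy's zero–one law applied to each event $\bigcup_{r\ge k}H_r$.

**Lemma 5.** *Almost surely on $G_x$, a price $y$ with $\mu(y)>\mu(x)$ has only finitely many spells longer than $D$ periods.*

*Proof.* Let $t$ be late enough that $\Lambda_t\le\mu(x)+\Delta/4$ and $a_t>8/\Delta$. Suppose $y$ is charged in periods $t,\dots,t+k-1$, where $1\le k\le t$, with average profit at least $\mu(y)-\Delta/2$. With $n=n_y(t)$,

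$$(n+k)I_y(t+k)\ge nI_y(t)+k\big(\mu(y)-\Delta/2\big)\ge(n+k)\Lambda_t+k\Delta/4.$$

Therefore

$$I_y(t+k)\ge\Lambda_t+\frac{k\Delta}{8t}>\Lambda_t+kg_t\ge\max_{z\ne y}I_z(t+k),\tag{3}$$

and $y$ is charged again.

Let $C_t=\{p_{t-D}=\dots=p_t=y\}$. Let $H_t$ be the event that $C_t$ holds and $\sum_{i=0}^{k-1}\varepsilon_{t+i}\ge-k\Delta/2$ for all $k\ge1$. A random walk with positive drift stays nonnegative forever with positive probability, so the recurrence principle applies. On a late $H_t$, (3) keeps the price at $y$ from $t$ through $2t$. On $G_x$ this happens only finitely often. Hence so does $C_t$. ∎

*Proof of part 2.* Let $x\ne x^M$ and $y=x^M$. Since $w>B$, the recurrence principle gives, almost surely on $G_x$, infinitely many $t$ with $p_t=y$ and $\varepsilon_t,\dots,\varepsilon_{t+D-1}\ge B$. Each of these $D$ profits is at least $\max u\ge\mu(y)$. By (3), the spell then lasts more than $D$ periods whenever $t$ is late. Lemma 5 gives $\Pr(G_x)=0$. ∎

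### A.2. *Proof of Theorem 2*

We first show that late experiments do not interfere with one another.

**Lemma 6.** *Almost surely on $G_x$, if a spell of $z\ne x$ starts in a sufficiently late period $\sigma$, then*

*(i) $0\le I_z(\sigma)-I_x(\sigma)\le\sigma^{-1/2}$; and*

*(ii) $p_{\sigma-D}=\dots=p_{\sigma-1}=x$.*

*Proof.* (i) The lower bound holds because $z$ is chosen. Let $r$ be the last period before $\sigma$ with price $x$, so that $\sigma-r=O(\ln\sigma)$. Since $p_{\sigma-1}\ne z$, Lemma 1 gives

$$I_z(\sigma)\le\Lambda_{\sigma-1}+g_{\sigma-1}\le I_x(r)+a_\sigma-a_r.$$

Finite variance implies $\varepsilon_r=o(\sqrt r)$ almost surely. One observation of $x$ is added between $r$ and $\sigma$, and $n_x(r)\sim\sigma$. So $I_x(r)-I_x(\sigma)$ and $a_\sigma-a_r$ are both $o(\sigma^{-1/2})$.

(ii) Construct the process by drawing in advance a shock for each charge of each price, and a tie-breaking order for each period. This does not change its law.

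Fix $z\neq x$, a positive integer $L$ and $j>\max\{D,t_0\}$. Let $\tau$ be the period of the $j$th charge of $z$, if there is one, and let $\xi$ be its shock. Define a *shadow path* that follows the algorithm through $\tau$ and afterwards runs it with $z$ barred. The time $\tau$, the shadow's prices and its index $I_x$ do not depend on $\xi$. The true prices agree with the shadow's before the next charge of $z$.

Let $S$ be the set of $t>\tau$ such that, on the shadow path, $h_x(t)\le L\ln t$ and some price other than $x$ was charged in $[t-D,t-1]$. Each $t\in S$ satisfies $t\ge e^{j/L}$, because $h_x(t)\ge j$. Also, $S$ has at most $DL(i+1)$ elements in $[2^i,2^{i+1})$.

Say that $j$ has a *coincidence* if, for some $t\in S$, the period-$t$ index of $z$ computed from its first $j$ observations lies in the shadow's interval $[I_x(t),I_x(t)+t^{-1/2}]$. Given all draws except $\xi$, that index is a constant plus $\xi/j$. So a coincidence has probability at most

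$$fjDL\sum_{i:\;2^{i+1}>e^{j/L}}(i+1)2^{-i/2}.$$

This is summable in $j$. By Borel–Cantelli, almost surely there are finitely many coincidences for each $z$ and $L$.

On $G_x$, choose $L$ with $h_x(t)\le L\ln t$ for all $t\ge t_0$. By (i), a late spell that violates (ii) gives a coincidence with $j=n_z(\sigma)$ and $t=\sigma$. Different spells give different $j$, so there are finitely many such spells. ∎

**Lemma 7.** *Assume a pure delay. Almost surely on $G_x$, suppose a spell of $y\ne x$ starts at $\sigma$ and lasts at least $k$ periods, where $1\le k\le D$. With $n=n_y(\sigma)$, as $\sigma\to\infty$,*

$$(n+k)\Big(I_y(\sigma+k)-\max_{z\ne y}I_z(\sigma+k)\Big)=\sum_{i=0}^{k-1}\Big(u(y,x)+\varepsilon_{\sigma+i}-\frac{\mu(x)+m_y(\sigma)}2\Big)+o(1).$$

*Proof.* Write $m=m_y(\sigma)$ and $b=b_y(\sigma)$. We have $n\to\infty$ and $n=O(\ln\sigma)$, and $m$ is bounded. By Lemma 6(i), $b=\mu(x)-m+o(1)$.

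The maximum lies between $I_x(\sigma)$ and $I_y(\sigma)+kg_\sigma$, so it equals $I_y(\sigma)+o(1/n)$. By the definition of the index,

$$(n+k)\big(I_y(\sigma+k)-I_y(\sigma)\big)=\sum_{i=0}^{k-1}(X_{\sigma+i}-m)+b\big(\sqrt{n(n+k)}-n-k\big)+(a_{\sigma+k}-a_\sigma)\sqrt{n+k}.$$

The second term is $-kb/2+o(1)$, and the third is $o(1)$. By Lemma 6(ii), $X_{\sigma+i}=u(y,x)+\varepsilon_{\sigma+i}$. ∎

*Proof of part 1.* Since $w>w^*(x)$, we can choose $y$ and $c$ with

$$\mu(y)>\mu(x),\qquad \tfrac12\big(\mu(x)-u(y,x)\big)<c<w.$$

Work on $G_x$. By Lemmas 5 and 6, every late charge of $y$ has expected profit $u(y,x)$, so $m_y(t)\to u(y,x)$. By the recurrence principle, infinitely many spells of $y$ start at a period $\sigma$ with $\varepsilon_\sigma,\dots,\varepsilon_{\sigma+D-1}>c$.

For late such $\sigma$, the right side in Lemma 7 is positive for $k=1,\dots,D$. By induction on $k$, the spell lasts more than $D$ periods. This contradicts Lemma 5, so $\Pr(G_x)=0$. ∎

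*Proof of part 2, and of the sustainability of $x^M$.* Let $Y=\{y:\mu(y)>\mu(x)\}$, which is empty if $x=x^M$. For $y\in Y$ we have $u(y,x)<\mu(x)-2w$.

Form an auxiliary market $u'$ by changing only the entries $u(y,y)$ with $y\in Y$. Choose $u'(y,y)$ strictly between $u(y,x)$ and $\mu(x)$, keeping (A1). In this market $x$ is the best constant price. All the preceding lemmas apply to it, with its own constants.

*Step 1: the auxiliary firm can settle at $x$.* Take a record with zero shocks in which each other price is charged for $\lfloor\rho T/K\rfloor$ consecutive periods, and then $x$ is charged through period $T-1$. As $T\to\infty$, each index $I_z(T)$ tends to $u'(z,z)$. So for large $T$, period $t_0=T$ is a foothold for $x$. The path is $N_0$-regular with probability at least $1/2$, and alternative (b) of Lemma 3 is impossible. Hence $\Pr(G_x)\ge1/2$.

*Step 2: it stops using the changed entries.* Work on $G_x$, and let $y\in Y$. By Lemma 6(ii), late charges of $y$ have expected profit $u(y,x)$ or $u'(y,y)$. So $\liminf m_y(t)\ge u(y,x)$. For $k=1$, the right side in Lemma 7 is then at most

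$$w-\tfrac12\big(\mu(x)-u(y,x)\big)+o(1),$$

which is eventually negative. Every late spell of $y$ thus lasts one period and follows $D$ periods of $x$.

Consequently, for some fixed $T_1$, the following event $E$ has positive probability: the firm settles at $x$ and uses no changed entry from period $T_1$ on.

*Step 3: return to the true market.* By Lévy's zero–one law, there are histories longer than $T_1$ given which $E$ has probability arbitrarily close to one. Take one as the initial record, and run $u$ and $u'$ from it with the same shocks and tie-breaks. The two paths agree until a changed entry is used. On $E$ they agree forever. ∎

The record need not contain implausible profits. On $E$, the average shock at each price, measured against the true $u$, tends to zero. Replacing each shock by its price's average leaves the algorithm's state unchanged. So the record can be chosen with all shocks arbitrarily small.

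### A.3. *Proofs of the propositions*

*Proof of Proposition 1.* Theorem 1 gives convergence, and Theorem 2 shows that $x^M$ is sustainable.

If $x>x^M$, then $u(x^M,x)\ge\mu(x^M)>\mu(x)$. So $w^*(x)<0$, and $x$ is transient.

If $x<x^M$, concavity of $\mu$ implies that the better prices all exceed $x$ and include $x+h$. Moreover,

$$\ell(d):=u(x,x)-u(x+d,x)=d\big[(2\beta-\gamma)(x-p^N)+\beta d\big].$$

If $x<\underline p$, then $2w^*(x)\le\ell(h)<2w$. If $x>\underline p$, then $\ell(h)>2w>0$, so $\ell$ is increasing for $d\ge h$ and $2w^*(x)=\ell(h)>2w$. Apply Theorem 2. ∎

*Proof of Proposition 2.* Part 2 follows from Theorems 1 and 2, since $w^*(p_L)=(\pi_{LL}-\pi_{HL})/2$.

For part 1, we show by induction that $p_H$ is never charged twice in a row. The firms then never charge it together, and by Theorem 1 the firm settles at $p_L$.

As long as the claim has held, profits at $p_H$ are within $w$ of $\pi_{HL}$, and profits at $p_L$ are at least $\pi_{LL}-w$. So every profit at $p_L$ exceeds every profit at $p_H$ by at least $38w$. Periods 1 and 2 try both prices, and hence $p_3=p_L$.

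Suppose $t\ge4$, $p_{t-1}=p_L$ and $p_t=p_H$. Put $k=n_L(t-1)$ and $n=n_H(t)$, so that $t-1=k+n+1$. Let $a=a_{t+1}$ and $b=a/\sqrt n$. Since $p_H$ is chosen at $t$ despite its lower mean, we have $k\ge n$ and $b\ge38w$. Define

$$F(j)=j\big(m_H(t)+b-I_H(t+1)\big)+a\big(\sqrt{j+1}-\sqrt j\big).$$

The update of the high price reads $F(n)+X_t=I_H(t+1)$. The update of the low price, together with $I_L(t-1)\ge I_H(t-1)$, then gives

$$(k+1)\big(I_L(t+1)-I_H(t+1)\big)\ge(X_{t-1}-X_t)+F(k)-F(n)-R,$$

where $R=k(a-a_{t-1})(n^{-1/2}-k^{-1/2})$. As $X_{t-1}>X_t$, it suffices to show that $F(k)-F(n)\ge R$. Both sides vanish if $k=n$.

Let $k>n$, so that $t\ge5$. The function $F$ is convex, and

$$F'(n)=\frac{m_H(t)-X_t}{n+1}+\frac b2\Big(1-\sqrt{\tfrac n{n+1}}\Big)\ge\frac{b/4-2w}{n+1}\ge\frac{0.19\,b}{n+1}.$$

On the other hand, $a-a_{t-1}\le2/((t-1)a_{t-1})$ gives

$$\frac R{k-n}\le\frac{2b}{a\,a_{t-1}}\cdot\frac{\sqrt k}{(\sqrt k+\sqrt n)(k+n+1)}.$$

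The last fraction decreases in $k$ for $k\ge n+1$, so it is at most $0.586/(2(n+1))$. Also $a\,a_{t-1}\ge a_6a_4>3.15$. Hence $R/(k-n)<0.19\,b/(n+1)\le F'(n)$. By convexity $F(k)-F(n)\ge R$, and so $p_{t+1}=p_L$. ∎
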